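# A Short Proof of the Dimension Formula for Convex Hulls in the McCormick Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli and Letchford showed that, when a polytope of dimension $k$ is lifted by adding a variable for every square and every product of the original variables, the resulting convex hull has dimension $k+\binom{k+1}{2}$. We prove this in a few lines, for any non-empty convex set, by applying the polarisation identity at a midpoint. The argument also gives the affine hull and, for polytopes, their result on facets arising from products of two facet-defining inequalities. It extends to mixed-integer sets that satisfy a parity condition.

**Keywords:** non-convex quadratic programming, convex hulls, polyhedral combinatorics

## 1 Introduction

Quadratic programs are often tackled by introducing a variable $X_{ij}$ for each product $x_ix_j$, which makes the objective linear. The difficulty then lies in the convex hull of the lifted feasible points. Before one can recognise facets of this hull, one needs to know its dimension. For continuous problems over a polytope, the dimension is given by Theorem 1 of Galli & Letchford [5].

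In this note, we give a simpler proof of that theorem. Instead of bounding the dimension from above and from below, we identify the linear span of the lifted points directly. The only property of the feasible region that we use is that it contains the midpoint of any two of its points.

Earlier work is discussed in Section 2. The proof and its consequences appear in Section 3, and Section 4 offers some closing remarks.

We write "conv", "aff" and "span" for the convex, affine and linear hulls. Vectors are columns. We identify a point $(x,X)\in\mathbb{R}^{n+\binom{n+1}{2}}$ with the symmetric matrix

$$\begin{pmatrix}1&x^T\\ x&X\end{pmatrix}.$$

For $x\in\mathbb{R}^n$, we put $\hat x=\binom{1}{x}$. The lifted point, defined by $X_{ij}=x_ix_j$ for all $i\le j$, is then $\hat x\hat x^T$. For $P\subseteq\mathbb{R}^n$, we let

$$C(P)=\operatorname{conv}\{\hat x\hat x^T:\ x\in P\}.$$

## 2 Literature Review

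We mention only the work that bears on the proof, in order of appearance.

In 1976, McCormick [8] used product variables to build relaxations of non-convex problems. In 1986, Adams & Sherali [1] multiplied constraints by variable bounds and linearised the result. This developed into the *Reformulation-Linearization Technique* (RLT). The matrix notation above is standard; see, e.g., Lovász & Schrijver [7].

In 2009, Burer & Letchford [2] determined the dimension of $C(P)$ when $P$ is the unit hypercube.

In 2011, Dickinson [4] computed dimensions of faces of the completely positive cone. As we recall it, he used the fact that the matrices $(v_i+v_j)(v_i+v_j)^T$, $i\le j$, are linearly independent whenever the vectors $v_i$ are. A related fact is classical in finite element theory: a quadratic on a simplex is determined by its values at the vertices and edge midpoints [3].

In 2019, Galli & Letchford [5] treated arbitrary polytopes. For the lower bound, they perturb a relative interior point to get $1+2k+\binom k2$ points, and leave the affine independence of the lifted points to the reader. For the upper bound, they select a subsystem of RLT equations, order it to show independence, and count it.

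In 2025, Nishijima & Lourenço [9, Lemma 2.3] restated the standard fact that the matrices $yy^T$, with $y$ ranging over a $d$-dimensional subspace, generate a cone of dimension $\binom{d+1}{2}$. The last step of our proof is a form of this fact, and we include its justification.

In 2026, Kostyukova & Tchemisova [6, Section 2.2] used an earlier result on the span of the matrices $\tau\tau^T$, where $\tau$ ranges over the zeros of a copositive matrix. It says that the dimension of this span can be computed from sums of suitable pairs of minimal zeros. This use of pairwise sums, together with [4], is the closest precedent that we know for our argument.

Finally, there is a folklore route through polynomials. One identifies $\dim C(P)+1$ with the dimension of the space of quadratic functions on $P$, and passes to coordinates on $\operatorname{aff}P$. One then uses the facts that $P$ has an interior point in those coordinates, and that a polynomial vanishing on a non-empty open set is zero.

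The polarisation identity used below is classical, and none of the results just mentioned is assumed.

## 3 The Dimension of the Hull

Subsection 3.1 contains the proof of the theorem and two consequences. Subsection 3.2 shows what the same proof gives when some variables are integer-constrained.

### 3.1 The continuous case

When $P$ is a polytope, the following statement is Theorem 1 of [5].

**Theorem 1** *If $P\subseteq\mathbb{R}^n$ is a non-empty convex set of dimension $k$, then $\dim C(P)=k+\binom{k+1}{2}$.*

**Proof.** Let

$$K=\{\hat x:\ x\in P\},\qquad V=\operatorname{span}K,\qquad W=\operatorname{span}\{yy^T:\ y\in K\}.$$

Every element of $K$ or of $C(P)$ has first entry 1, so each of these sets lies in a hyperplane missing the origin. Hence $\dim V=k+1$ and $\dim W=\dim C(P)+1$.

If $y,z\in K$, then $w=(y+z)/2$ is in $K$, and therefore

$$yz^T+zy^T\;=\;4ww^T-yy^T-zz^T\;\in\;W. \tag{1}$$

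The left-hand side is bilinear in $(y,z)$, so it lies in $W$ for all $y,z\in V$. Taking $z=y/2$ gives back each generator of $W$. Thus

$$W=\operatorname{span}\{yz^T+zy^T:\ y,z\in V\}. \tag{2}$$

In an orthonormal basis of $\mathbb{R}^{n+1}$ whose first $k+1$ vectors span $V$, the right-hand side of (2) is the space of all symmetric matrices that vanish outside the leading $(k+1)\times(k+1)$ block. So $\dim W=\binom{k+2}{2}=1+k+\binom{k+1}{2}$. $\square$

The proof of the theorem is now complete, but it has also identified $W$. For a subspace $U$ of $\mathbb{R}^{n+1}$, let $\Sigma(U)$ be the space of symmetric matrices whose column space is contained in $U$. In an orthonormal basis that begins with a basis of $U$, these are again the symmetric matrices vanishing outside the leading block. Hence

$$W=\Sigma(V)\qquad\text{and}\qquad \dim\Sigma(U)=\binom{\dim U+1}{2}. \tag{3}$$

From this we recover the description of the affine hull given in [5], without counting equations.

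**Corollary 1** *If $P$ is non-empty and convex, and $\operatorname{aff}P=\{x: Dx=d\}$, then*

$$\operatorname{aff}C(P)=\{(x,X):\ Dx=d,\ DX=dx^T\}.$$

**Proof.** The first entry of a linear combination of the matrices $\hat x\hat x^T$ is the sum of its coefficients. So $\operatorname{aff}C(P)$ consists of the matrices in $W=\Sigma(V)$ with first entry 1. Now $V=\{\binom{t}{x}: Dx=td\}$. The first column of the matrix representing $(x,X)$ lies in $V$ exactly when $Dx=d$, and the other columns do so exactly when $DX=dx^T$. $\square$

The next result is Proposition 1 of [5]. There, the facet property is justified by analogy with the proof of the dimension formula. Here, it follows from (3).

**Proposition 1** *Let $P$ be a polytope of dimension $k\ge1$, and let $\alpha\cdot x\le\beta$ and $\gamma\cdot x\le\delta$ define distinct facets $F_1$ and $F_2$ of $P$. Then the linearisation of $(\beta-\alpha\cdot x)(\delta-\gamma\cdot x)\ge0$ defines a facet of $C(P)$. Different pairs $\{F_1,F_2\}$ give different facets.*

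**Proof.** The product is non-negative on $P$, and vanishes there exactly on $F_1\cup F_2$. So the face defined by the inequality is $G=C(F_1\cup F_2)$.

Let $V_i=\operatorname{span}\{\hat x: x\in F_i\}$. These are distinct $k$-dimensional subspaces of the $(k+1)$-dimensional space $V$, so $\dim(V_1\cap V_2)=k-1$. Applying (3) to each $F_i$ gives $\operatorname{span}G=\Sigma(V_1)+\Sigma(V_2)$. By definition, $\Sigma(V_1)\cap\Sigma(V_2)=\Sigma(V_1\cap V_2)$. Therefore

$$\dim G+1=2\binom{k+1}{2}-\binom k2=k+\binom{k+1}{2}=\dim C(P).$$

Finally, $G$ determines the set $\{x\in P:\hat x\hat x^T\in G\}=F_1\cup F_2$, and this set contains no third facet of $P$. $\square$

### 3.2 The mixed-integer case

Let $P$ be a polytope, let $I\subseteq\{1,\dots,n\}$, and let $S=\{x\in P: x_i\in\mathbb{Z}\ (i\in I)\}$. The formula of Theorem 1 can fail for $S$. For example, $S=\{0,1\}$ has $k=1$ but $\dim C(S)=1$. The proof, however, needs midpoints only for pairs taken from one basis of $V$.

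**Proposition 2** *Suppose that $\operatorname{aff}S$ has dimension $k$, and that $S$ contains $k+1$ affinely independent points which agree modulo 2 in each coordinate $i\in I$. Then $\dim C(S)=k+\binom{k+1}{2}$.*

**Proof.** Define $K$, $V$ and $W$ as before, with $S$ in place of $P$. The given points yield a basis of $V$. Their pairwise midpoints lie in $S$, by convexity of $P$ and the parity condition. So (1) holds whenever $y$ and $z$ belong to this basis. Bilinearity gives (2), and the rest of the proof of Theorem 1 is unchanged. $\square$

## 4 Conclusion

The dimension formula of Galli and Letchford comes down to the single identity (1). Each of the other arguments described in Section 2 has steps that this one omits. Unlike [5], it needs no perturbed points and no system of equations, and it obtains both bounds at once. Unlike an argument built on pairwise sums as in [4, 6], it does not select a family of lifted points and then prove it independent. Unlike the polynomial argument, it needs no duality, no interior point and no theorem on vanishing polynomials.

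The affine hull for general mixed-integer sets, which is left open in [5], is not settled here.

## References

[1] W.P. Adams & H.D. Sherali (1986) A tight linearization and an algorithm for zero-one quadratic programming problems. *Mgmt. Sci.*, 32, 1274–1290.

[2] S. Burer & A.N. Letchford (2009) On non-convex quadratic programming with box constraints. *SIAM J. Optim.*, 20, 1073–1089.

[3] P.G. Ciarlet (1978) *The Finite Element Method for Elliptic Problems.* Amsterdam: North-Holland.

[4] P.J.C. Dickinson (2011) Geometry of the copositive and completely positive cones. *J. Math. Anal. Appl.*, 380, 377–395.

[5] L. Galli & A.N. Letchford (2019) Convex hulls for non-convex mixed-integer quadratic programs with bounded variables. Working paper, *Optimization Online*, version of December 2019.

[6] O.I. Kostyukova & T.V. Tchemisova (2026) Refined estimates on the dimensions of maximal faces of completely positive cones. arXiv:2603.09633.

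[7] L. Lovász & A. Schrijver (1991) Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*, 1, 166–190.

[8] G.P. McCormick (1976) Computability of global solutions to factorable nonconvex programs. Part I: convex underestimating problems. *Math. Program.*, 10, 147–175.

[9] M. Nishijima & B.F. Lourenço (2025) Facial structure of copositive and completely positive cones over a second-order cone. arXiv:2502.04006.
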